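# BAYES-OPTIMAL ISOLATION OF ANOMALOUS SENSORS AND THE COMPUTATIONAL COST OF ITS ERROR EXPONENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A network of $n$ sensors takes $k$ measurements per sensor of a random parameter in $\mathbb R^p$, and up to $K$ sensors are anomalous. Sihag and Tajer stated that ranking sensor-level likelihood ratios isolates the anomalous set with the optimal error exponent. This paper shows that their rule can miss that exponent by an unbounded factor, and provides a replacement. Suppose that an anomaly changes the shape of the noise by a divergence of at least $D>0$. For arbitrary channels and priors, $O(n^{\lfloor E/D\rfloor})$ likelihood evaluations bring the error probability within $e^{-kE}$ of the Bayes error, for every $K$, once $k$ exceeds a constant multiple of $\log n$. For linear Gaussian networks with bounded noise covariance ratios, a second rule has a similar guarantee and runs in time linear in $n$. For these networks, the degree $\lfloor E/D\rfloor$ of the running time in $n+p$ is exactly optimal for non-integer $E/D>3$, assuming the randomized strong exponential time hypothesis. This lower bound uses vector measurements of polylogarithmic dimension, and it concerns guarantees that hold from polylogarithmic $k$ onward.

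***Index Terms*—** Anomaly isolation, Bayes error, error exponent, parameter estimation, fine-grained complexity.

## 1. INTRODUCTION

### 1.1. Overview

A fusion center (FC) collects data on a parameter $X\in\mathbb R^p$, with prior $\pi$, from $n\ge2$ sensors. An unknown set $S$ of sensors is anomalous. With $s_i\triangleq\mathbf 1\{i\in S\}$, sensor $i$ records $\boldsymbol Y_i=[Y_i^1,\dots,Y_i^k]$, where

$$Y_i^j=h_i^{s_i}(X)+N_i^j\in\mathbb R^d. \tag{1}$$

Given $S$, the noise terms are independent of each other and of $X$, and $N_i^j$ has density $g_i^{s_i}$. The channels $h_i^0,h_i^1$ and the densities $g_i^0,g_i^1$ are known.

The set $S$ is independent of $X$ and has prior probabilities $\epsilon_S>0$ on $\mathcal S\triangleq\{S:1\le|S|\le K\}$. All results also hold if $\emptyset$ is added to $\mathcal S$, which combines detection with isolation.

The Bayes rule compares about $n^K$ sets. The comparison does not separate across sensors, because they share the unknown $X$. We ask how much computation is needed to match this rule.

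### 1.2. Relevant Studies

The closest work is that of Sihag and Tajer [1], developed further in [2]. For $d=1$ and anomalies that affect only the noise, Theorems 3 and 4 of [1] state that both the Bayes rule and a product of marginal likelihood ratios have the error exponent

$$\Gamma\triangleq\begin{cases}\min_{i\ne j}\,[C(g_i^1,g_i^0)+C(g_j^0,g_j^1)],&K=1,\\ \min_i C(g_i^1,g_i^0),&K>1,\end{cases} \tag{2}$$

where $C$ denotes Chernoff information. We show that $\Gamma$ is an upper bound, but that neither rule attains it in general.

The exponent for testing between two parametric families is characterized in [3]. Low-complexity, exponentially consistent tests for outlying sequences are developed in [4, 5], in a model without sensor-specific channels.

Our first rule adapts ideas from soft-decision decoding: erasing unreliable symbols [6], enumerating their values [7], and flipping a bounded number of reliable ones [8]. The analogous relation between the number of flips and asymptotically optimal decoding of linear codes is due to Fossorier and Lin [8]. Our second rule also uses the determinant argument familiar from online row sampling [9].

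Secure state reconstruction is NP-hard [10], and fine-grained lower bounds for sparse and robust regression are given in [11, 12]. Hardness of decoding under uniqueness promises is studied in [13]. These worst-case results do not by themselves limit an error exponent, since the hard inputs might be rarer than the errors of the Bayes rule. Our reduction uses the variable splitting of [14], a linear encoding of clauses in the style of span programs [15], and the isolation theorem of [16].

### 1.3. Contributions

Let $\mathsf P^*$ be the Bayes error, and let $D$ be the divergence defined in Section 2.

1. **Arbitrary channels and priors (Theorem 1).** If $D>0$, then $O(n^{\lfloor E/D\rfloor})$ likelihood evaluations give an error of at most $\mathsf P^*+e^{-kE}$ for $k\gtrsim\log n$. In the setting of [1, Theorem 4] with $D>0$, the *ratio* of the error to $\mathsf P^*$ tends to one, which is stronger than equality of exponents. The required degree is bounded in terms of the noise alone.

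2. **Linear time in the number of sensors (Theorem 2).** For linear Gaussian networks with $D>0$ and bounded covariance ratios, the search reduces to about $p+K$ sensors.

3. **A matching lower bound (Theorem 3).** In that Gaussian class, with vector measurements and polylogarithmic $k$, any exponent above $rD$ requires time $(n+p)^{r-o(1)}$ under the randomized strong exponential time hypothesis (SETH). Each additional $D$ of exponent thus costs one more power of the network size.

## 2. PARAMETER ESTIMATION MODEL

Let $f_S(\boldsymbol Y\mid x)$ be the density of $\boldsymbol Y=[\boldsymbol Y_1,\dots,\boldsymbol Y_n]$ given $S$ and $X=x$, and let $f_S(\boldsymbol Y)\triangleq\int f_S(\boldsymbol Y\mid x)\,\pi(dx)$. A *likelihood evaluation* computes $\epsilon_Sf_S(\boldsymbol Y)$ for one set $S$. The error of a rule $\hat S$ is $\mathsf P_{\rm is}\triangleq\mathbb P(\hat S\ne S)$. Logarithms are natural.

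**General networks.** The pairs $(g_i^0,g_i^1)$ belong to a fixed finite collection $\mathcal G$, and we define

$$D\triangleq\min_{(g^0,g^1)\in\mathcal G}\ \min_{s\in\{0,1\}}\ \inf_{\theta\in\mathbb R^d}\mathrm{KL}\big(g^{1-s}(\cdot-\theta)\,\|\,g^s\big). \tag{3}$$

The proof of Lemma 2 shows that $D>0$ unless some $g^1$ is a translate of its $g^0$. The channels are arbitrary measurable maps, and $\pi$ is arbitrary.

**Linear Gaussian networks.** The class $\mathrm{LG}(\kappa,D)$ consists of the networks, of any dimensions, with

$$X\sim\mathcal N(0,I_p),\quad h_i^s(x)=H_i^sx+\beta_i^s,\quad g_i^0=\mathcal N(0,I_d),\quad g_i^1=\mathcal N(0,\Sigma_i).$$

Here $\kappa^{-1}I\preceq\Sigma_i\preceq\kappa I$, and both divergences between $g_i^0$ and $g_i^1$ are at least $D$. We write $m\triangleq n+p$ for the size of the network.

Running time counts arithmetic operations on real numbers. A logarithm, a Gaussian sample and a value of $\epsilon_S$ each cost one operation.

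## 3. OPTIMAL DECISION RULES

Any rule that maximizes $\epsilon_Sf_S(\boldsymbol Y)$ over $\mathcal S$ has the least possible error $\mathsf P^*$. The optimal exponent of a fixed network is

$$E^*\triangleq\limsup_{k\to\infty}-\tfrac1k\log\mathsf P^*.$$

Recall that $C(f,g)=\sup_{0<t<1}-\log\int f^{1-t}g^t$. By Chernoff's theorem [17], the likelihood ratio test between $f$ and $g$ on $k$ samples errs with probability at most $e^{-kC(f,g)}$ under either hypothesis, and the Bayes error has exponent exactly $C(f,g)$.

**Lemma 1.** *If $h_i^1=h_i^0$ for all $i$ and the noise densities are positive, then $E^*\le\Gamma<\infty$.*

*Proof.* Revealing $X$ cannot increase the Bayes error, and it lets the FC observe the noise directly. If $K>1$, the sets $\{j\}$ and $\{i,j\}$ then have Chernoff information $C(g_i^1,g_i^0)$.

If $K=1$, compare $\{i\}$ with $\{j\}$. Their Chernoff information is the supremum of a sum of two functions of $t$. It is at most the sum of the two suprema, which is $C(g_i^1,g_i^0)+C(g_j^0,g_j^1)$. ∎

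## 4. SCALABLE DECISION RULES

### 4.1. Detecting Anomalies

Each sensor first reports a symbol $\psi_i\in\{0,1,?\}$. We call the report *wrong* if $\psi_i=1-s_i$, and *erased* if $\psi_i=\,?$.

**Lemma 2.** *Let $0<D'<D$. There are translation-invariant tests $\psi_i(\boldsymbol Y_i)$ and constants $\gamma>0$ and $k_0$ such that, for $k\ge k_0$ and in either state,*

$$\mathbb P(\psi_i\text{ is wrong})\le e^{-kD'},\qquad \mathbb P(\psi_i\text{ is erased})\le e^{-k\gamma}. \tag{4}$$

*The constants depend only on $(\mathcal G,D')$ for general networks, and only on $(\kappa,D,D')$ for $\mathrm{LG}(\kappa,D)$.*

*Proof. General networks.* We use Sanov's theorem [18, Theorem 6.2.10]. For a weakly closed set $F$, the empirical law of $k$ samples from $g$ lies in $F$ with a probability whose exponent is at least $\inf_F\mathrm{KL}(\cdot\|g)$. Moreover, $\mathrm{KL}(\cdot\|g)$ has compact level sets. In particular, this infimum is positive when $g\notin F$.

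Let $F_s$ be the set of translates of $g^s$. It is weakly closed, because tightness bounds the shifts along any convergent sequence. Let $F_s^\delta$ be its closed $\delta$-neighborhood in the Lévy–Prokhorov metric. By compactness of the level sets,

$$\lim_{\delta\downarrow0}\ \inf_{F_{1-s}^\delta}\mathrm{KL}(\cdot\|g^s)=\inf_{F_{1-s}}\mathrm{KL}(\cdot\|g^s)\ge D.$$

Fix $\delta$ such that the infimum over $F_{1-s}^\delta$ exceeds $D'$ for both values of $s$. Report $s$ if the empirical law of $\boldsymbol Y_i$ lies in $F_s^\delta\setminus F_{1-s}^\delta$, and erase if this holds for neither $s$.

This test is translation invariant, and Sanov's theorem gives the first bound. The set $F_s^\delta\setminus F_{1-s}^\delta$ contains an open neighborhood of $g^s$, which gives the second.

*Gaussian networks.* An orthogonal transformation of the samples splits $\boldsymbol Y_i$ into its mean $\bar Y_i$ and a residual $R_i$. The residual consists of $k-1$ independent samples from $g_i^{s_i}$. Given $S$, the residuals are independent of $X$ and of all the means.

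Let $Z_i$ be the log-likelihood ratio of $R_i$ for state 1 against state 0. Report 1 if $Z_i\ge kD'$, report 0 if $Z_i\le-kD'$, and erase otherwise. Markov's inequality for $e^{\pm Z_i}$ gives the first bound.

For the second bound, let $u$ range over the eigenvalues of $\Sigma_i^{-1}$ if $s_i=0$, and of $\Sigma_i$ if $s_i=1$. Then $\frac12\sum_u(u-1-\log u)\ge D$. We use $\log(1+y)\ge y-y^2$ for $y\ge-\frac12$, and $(u-1)^2\le2\kappa^2(u-1-\log u)$. For $0<t\le1/(2\kappa^2)$, these give

$$-\log\int(g_i^{s_i})^{1-t}(g_i^{1-s_i})^t=\tfrac12\sum_u\big[\log(1+t(u-1))-t\log u\big]\ge t(1-2\kappa^2t)D.$$

The erasure probability is therefore at most $\exp\{tkD'-(k-1)t(1-2\kappa^2t)D\}$. It remains to choose $t$ with $(1-2\kappa^2t)D>D'$. ∎

### 4.2. Isolating Anomalous Sensors

Fix an integer $r\ge0$ and a target $0<E<(r+1)D$. Choose $D'<D$ with $E'\triangleq(r+1)D'>E$, and an integer $W$ with $(W+1)\gamma\ge E'$. Let $I_0,I_1,I_?$ be the sets of sensors that report $0$, $1$ and $?$.

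If $|I_?|\le W$, the FC forms the list

$$\mathcal L\triangleq\{S'\in\mathcal S:\ |(S'\setminus I_?)\,\triangle\, I_1|\le r\}. \tag{5}$$

Otherwise it sets $\mathcal L=\emptyset$. It returns a maximizer of $\epsilon_{S'}f_{S'}(\boldsymbol Y)$ over $\mathcal L$, or an arbitrary set if $\mathcal L$ is empty.

**Theorem 1.** *Consider a general network, and let $0<E<(r+1)D$. There are constants $W$ and $c$, depending only on $(\mathcal G,r,E)$, such that this rule uses at most $2^W(n+1)^r$ likelihood evaluations and, for $k\ge c\log n$,*

$$\mathbb P(S\notin\mathcal L)\le e^{-kE}\qquad\text{and}\qquad \mathsf P_{\rm is}\le\mathsf P^*+e^{-kE}. \tag{6}$$

*Proof.* The bound on $|\mathcal L|$ follows from (5). Let $\mathcal A_1$ be the event that at most $r$ reports are wrong and at most $W$ are erased. On $\mathcal A_1$ we have $S\in\mathcal L$. The reports depend only on the noise, so they are independent given $S$. By (4) and a union bound,

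$$\mathbb P(\mathcal A_1^c)\le(n^{r+1}+n^{W+1})e^{-kE'}. \tag{7}$$

This is at most $e^{-kE}$ when $k\ge c\log n$.

Let $\hat S^*$ be a Bayes rule that agrees with $\hat S$ whenever $\hat S$ is a maximizer over all of $\mathcal S$. If $\hat S^*=S$ and $S\in\mathcal L$, then $\hat S$ is such a maximizer, and so $\hat S=S$. Hence

$$\mathsf P_{\rm is}\le\mathsf P^*+\mathbb P(S\notin\mathcal L,\ \hat S^*=S), \tag{8}$$

which completes the proof. ∎

**Corollary 1.** *If $D>0$ and $E^*<\infty$, the rule with $r=\lfloor E^*/D\rfloor$ and $E^*<E<(r+1)D$ satisfies $\mathsf P_{\rm is}/\mathsf P^*\to1$ exponentially fast. Under the assumptions of Lemma 1, $\Gamma$ can be used in place of $E^*$.*

*Proof.* Combine (6) with $\mathsf P^*\ge e^{-k(E^*+o(1))}$. ∎

Since $\Gamma\le2\max_{\mathcal G}C(g^0,g^1)$, the degree in the second case is bounded independently of $n$, $K$, $p$, the channels and the priors.

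### 4.3. Estimation

The same list serves for estimation. Let $\mathsf C(S,X,U)\in[0,1]$ be the cost of a decision $U$, which may include both an estimate of $X$ and a set of sensors.

**Corollary 2.** *Under the assumptions of Theorem 1, let $k\ge c\log n$, and let $\hat U$ be a measurable minimizer of*

$$\sum_{S'\in\mathcal L}\epsilon_{S'}\int\mathsf C(S',x,U)f_{S'}(\boldsymbol Y\mid x)\,\pi(dx).$$

*Its average cost exceeds the Bayes cost by at most $e^{-kE}$.*

*Proof.* The rule minimizes $\mathbb E[\mathsf C\,\mathbf 1\{S\in\mathcal L\}]$, and this minimum is at most the Bayes cost. The rest of its cost is at most $\mathbb P(S\notin\mathcal L)$. ∎

### 4.4. Isolation in Linear Time

By (8), the list needs to contain $S$ only when the Bayes rule would find $S$. Suppose that a sensor has normal-looking noise and also agrees with an accurate prediction from the other sensors. The Bayes rule will not flag it, so it can be left out of the search. The next theorem makes this precise.

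Write $H_i\triangleq H_i^0$ and $M\triangleq\max_i\|H_i\|$. Let $\Lambda\ge1$ satisfy $\epsilon_S\le\Lambda\epsilon_{S\setminus\{i\}}$ whenever $i\in S$ and $|S|\ge2$. For a uniform prior, $\Lambda=1$.

**Theorem 2.** *Let $0<E<(r+1)D$. On $\mathrm{LG}(\kappa,D)$ there is a deterministic rule with $\mathsf P_{\rm is}\le\mathsf P^*+e^{-kE}$ for all $k\ge c\,(d+\log(n\Lambda))$. Its running time is*

$$O\Big(d^3\big(nk+np^2+q^{\max\{r,3\}}\big)\Big),\qquad q\triangleq K+p\log(2+knM^2).$$

*All constants depend only on $(\kappa,D,r,E)$.*

*Proof.* Take $D'$ and $E'$ as in Section 4.2. Set $\delta^2=D'/16$ and $\tau=\min\{1,\delta^2/(4E')\}$. Choose $W$ with $(W+1)\min\{\gamma,\delta^2/4\}\ge E'$.

*The rule.*

1. Compute the reports of Lemma 2. If $|I_?|>W$ or $|I_1|>K+r$, return an arbitrary set.

2. Build disjoint groups $G_0,\dots,G_r\subseteq I_0$ in turn. For $G_\ell$, start from $J=I_p$ and scan the sensors of $I_0$ that are in no earlier group. Whenever $k\,\mathrm{tr}(H_iJ^{-1}H_i^\top)>\tau$, add $i$ to $G_\ell$ and add $kH_i^\top H_i$ to $J$. Call the final matrix $J_\ell$. Let $I'=I_0\setminus\bigcup_\ell G_\ell$.

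3. For each $\ell$, compute $\tilde x_\ell=kJ_\ell^{-1}\sum_{j\in G_\ell}H_j^\top(\bar Y_j-\beta_j^0)$. Let $T_\ell$ contain the $W+r$ sensors of $I'$ with the largest values of $\|\bar Y_i-h_i^0(\tilde x_\ell)\|$, or all of $I'$ if it has fewer elements.

4. Put $B=I_1\cup\bigcup_\ell(G_\ell\cup T_\ell)$. Let $\mathcal L'$ consist of all singletons and of those $S'\in\mathcal L$ with $(S'\setminus I_?)\triangle I_1\subseteq B$. Maximize $\epsilon_{S'}f_{S'}(\boldsymbol Y)$ over $\mathcal L'$.

*Running time.* Each addition in Step 2 multiplies $\det J$ by $\det(I+kH_iJ^{-1}H_i^\top)\ge1+\tau$. Also $\det J\le(1+knM^2)^p$. Hence $|B|=O(q)$. With rank-$d$ updates of $J^{-1}$, Steps 1–3 take $O(d^3(nk+np^2))$ operations.

For Step 4, compute the Gaussian posterior of $X$ under the hypothesis $S=I_1$. Under this posterior, tabulate the means and cross-covariances of the vectors $(H_i^0X,H_i^1X)$ for $i\in B\cup I_?$. This costs $O(d^3(np^2+q^3))$.

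If $S'$ differs from $I_1$ in at most $r+W$ of these sensors, then $f_{S'}/f_{I_1}$ is the posterior expectation of the product of their conditional likelihood ratios. This is a Gaussian integral in at most $2d(r+W)$ tabulated variables, and it costs $O(d^3)$. There are $O(q^r)$ such sets.

The singletons are treated in the same way, starting from the hypothesis $S=\emptyset$. They need only the diagonal blocks of the table and cost $O(d^3np^2+p^3)$ in total.

*Typical events.* Condition on $S$ and all the residuals $R_i$. This determines $\mathcal A_1$, the groups and $I'$. Conditionally, $X$ and the errors $\xi_i=\bar Y_i-h_i^{s_i}(X)$ keep their independent Gaussian laws.

On $\mathcal A_1$, the rule passes Step 1 and $|S\cap I_0|\le r$. Some group is therefore disjoint from $S$. Fix the first such group $G_\ell$. Then $X-\tilde x_\ell\sim\mathcal N(0,J_\ell^{-1})$. Since $J$ only increases during a scan,

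$$\mathrm{tr}(H_iJ_\ell^{-1}H_i^\top)\le\tau/k\qquad\text{for all }i\in I'. \tag{9}$$

For $i\in I'$, let $\hat x_i$ and $V_i$ be the mean and covariance of $X$ given $S$ and $(\bar Y_j)_{j\ne i}$. These data include the normal sensors in $G_\ell$, so $V_i\preceq J_\ell^{-1}$. Thus $H_i(X-\tilde x_\ell)$ and $H_i(X-\hat x_i)$ are centered Gaussian vectors whose covariances have trace at most $\tau/k$.

Any such vector $\zeta$, with covariance eigenvalues $\lambda_j$, satisfies

$$\mathbb E\,e^{k\|\zeta\|^2/(4\tau)}=\prod_j\big(1-k\lambda_j/(2\tau)\big)^{-1/2}\le\sqrt2.$$

Let $\mathcal A_2$ be the event that all these vectors have norm at most $\delta$. By Markov's inequality, $\mathbb P(\mathcal A_1\setminus\mathcal A_2)\le2\sqrt2\,ne^{-kE'}$.

Similarly, a normal sensor has $\mathbb P(\|\xi_i\|>\delta)\le2^{d/2}e^{-k\delta^2/4}$. Let $\mathcal A_3$ be the event that at most $W$ normal sensors have $\|\xi_i\|>\delta$. Then $\mathbb P(\mathcal A_3^c)\le(2^{d/2}n)^{W+1}e^{-kE'}$.

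Together with (7), these bounds show that $\mathcal A=\mathcal A_1\cap\mathcal A_2\cap\mathcal A_3$ fails with probability at most $e^{-kE}$ in the stated range of $k$.

*Sets outside the list.* Suppose that $\mathcal A$ holds and $S\notin\mathcal L'$. Since $S\in\mathcal L$, there is a sensor $i\in(S\cap I_0)\setminus B$. Since $\mathcal L'$ contains all singletons, $|S|\ge2$.

Every normal $j\in I'$ with $\|\xi_j\|\le\delta$ has $\|\bar Y_j-h_j^0(\tilde x_\ell)\|\le2\delta$. At most $W+r$ members of $I'$ therefore violate this inequality, and all of them belong to $T_\ell$. Our sensor $i$ lies in $I'\setminus T_\ell$, so it satisfies the inequality. By $\mathcal A_2$, it follows that $\|\bar Y_i-h_i^0(\hat x_i)\|\le4\delta$.

The other sensors have the same joint law under $S$ and $S\setminus\{i\}$. Writing $\phi(\cdot\,;\text{mean},\text{covariance})$ for the Gaussian density, we obtain

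$$\frac{f_{S\setminus\{i\}}(\boldsymbol Y)}{f_S(\boldsymbol Y)}=e^{-Z_i}\,\frac{\phi\big(\bar Y_i;\,h_i^0(\hat x_i),\ I/k+H_iV_iH_i^\top\big)}{\phi\big(\bar Y_i;\,h_i^1(\hat x_i),\ \Sigma_i/k+H_i^1V_iH_i^{1\top}\big)}.$$

By (9), $\det(I+kH_iV_iH_i^\top)\le e^\tau$, so the numerator is at least $(k/2\pi)^{d/2}e^{-\tau/2-8k\delta^2}$. The denominator is at most $(k\kappa/2\pi)^{d/2}$. Also $Z_i\le-kD'$, because $i\in I_0$.

The ratio is thus at least $\kappa^{-d/2}e^{(kD'-1)/2}$, which exceeds $\Lambda$ when $c$ is large enough. Hence $S$ does not maximize the posterior, and $\hat S^*\ne S$. Applying (8) to $\mathcal L'$ gives $\mathsf P_{\rm is}\le\mathsf P^*+\mathbb P(\mathcal A^c)$. ∎

### 4.5. Limits of Scalability

Randomized SETH [19] states that there is no $\varepsilon>0$ such that, for every $w$, satisfiability of $w$-CNF formulas in $v$ variables can be decided with bounded error in time $O(2^{(1-\varepsilon)v})$. By [16], the hypothesis is unchanged if the formulas are promised to have at most one satisfying assignment.

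We assume the hypothesis in the machine model in which the isolation algorithm runs. Channel matrices are given as lists of their nonzero entries, a convention that matters only for $r=2$.

**Theorem 3.** *Fix $\kappa>1$, $D\ge0$, an integer $r\ge2$, and numbers $E\ge E_0>rD$, $\eta\in(0,1)$ and $b\ge3$. Consider the networks in $\mathrm{LG}(\kappa,D)$ that have*

- *$K=r$, a uniform prior on $\mathcal S$, and $\|H_i^s\|\le m^2$;*
- *$E^*=E$, and $\mathsf P^*\le2e^{-kE}$ for every $k$.*

*Under randomized SETH, no algorithm achieves $\mathsf P_{\rm is}\le e^{-kE_0}$ in time $O(m^{r-\eta}(kd)^b)$ on all these networks for all $k\ge b(d\log m)^b$. This includes randomized algorithms.*

The proof builds a network in which all hypotheses are well separated. Nevertheless, when $r$ anomalous sensors produce normal-looking noise, finding them can amount to solving a formula. Such noise costs only $rD$ in the exponent.

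*Proof.* **Step 1: the network.** Take a $w$-CNF formula in $v$ variables with at most one satisfying assignment, where $v$ is large. It has $O(v^w)$ distinct clauses. By adding variables fixed by unit clauses, we may assume that $r$ divides $v$.

Split the variables into $r$ equal blocks. An *option* $a$ is an assignment to the variables of one block, and $A_\ell$ is the set of options of block $\ell$. The network has one sensor per option and one further sensor, the *checker*. Thus $n=r2^{v/r}+1$.

The parameter $x$ consists of:

- a vector $x_a\in\mathbb R^{v+1}$ for each option $a$;
- a vector $u\in\mathbb R^v$;
- a number $z_{\lambda,t,\nu}$ for each literal $\lambda$, clause $t$ and literal $\nu\in t$.

Put $\bar u=(1,u)$. Let $\lambda(u)$ be $u_j$ if $\lambda$ is variable $j$, and $1-u_j$ if $\lambda$ is its negation. The sensors have the following affine outputs:

$$\begin{aligned}
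\text{normal option }a:&\quad\big(x_a,\ 0,\ 0\big),\\
\text{anomalous option }a:&\quad\Big(x_a-\bar u,\ \ (u_j-a_j)_{j\in\text{block of }a},\ \ \big(z_{\lambda,t,\nu}\mathbf 1\{a\text{ falsifies }\lambda\text{ or }\nu\}\big)_{\lambda,t,\nu}\Big),\\
\text{checker, in both states}:&\quad\Big(\big(\textstyle\sum_{a\in A_\ell}x_a-\bar u\big)_\ell,\ \ \big(\lambda(u)-\sum_{\nu\in t}z_{\lambda,t,\nu}\big)_{\lambda,t}\Big).
\end{aligned}$$

For a set $S$ of anomalous options, let $y_S(x)$ collect all the outputs. The channels are these outputs multiplied by $n$ and padded with zeros to a common length. The noise on these coordinates is standard Gaussian in both states.

Each sensor also has $d_0\ge1$ *tag* coordinates, with noise variance 1 when normal and $\rho$ when anomalous. Choose the constants $d_0$ and $\rho\in[1,\kappa]$ so that

$$\mathrm{KL}(g_i^0\|g_i^1)=\tfrac{d_0}2(\log\rho-1+1/\rho)=D.$$

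The reverse divergence is at least $D$, because $\rho-1/\rho\ge2\log\rho$.

All tag means are zero, except that the anomalous checker has mean $\mu$ in its first tag. Choose $\mu$ so that the two tag laws of the checker have Chernoff information $E$. This is possible by continuity, since that information is at most $D<E$ at $\mu=0$ and is unbounded in $\mu$.

This network lies in $\mathrm{LG}(\kappa,D)$. It has $d=v^{O(1)}$, $m=2^{v/r}v^{O(1)}$, $\dim(u,z)\le d$ and $\|H_i^s\|\le n\sqrt{dp}\le m^2$.

**Step 2: separation.** We claim that, for distinct sets of options $S,S'$ and all $x,x'$,

$$\omega\triangleq\|y_S(x)-y_{S'}(x')\|_1\ge\tfrac16. \tag{10}$$

Suppose that $\omega<1/6$. Let $c_\ell=|S\cap A_\ell|$ and $c_\ell'=|S'\cap A_\ell|$. Summing the first output fields over $A_\ell$ and subtracting the checker's field for block $\ell$ gives $(1-c_\ell)\bar u$. Hence

$$\|(1-c_\ell)\bar u-(1-c'_\ell)\bar u'\|_1\le\omega. \tag{11}$$

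The first coordinate shows that $c_\ell=c_\ell'$ for every $\ell$. Since $S\ne S'$, some block therefore has options $a\in S\setminus S'$ and $a'\in S'\setminus S$. They disagree on some variable $j$. Let $\lambda$ be the literal of $j$ that is true under $a$ and false under $a'$. The second fields of these two sensors give

$$|\lambda(u)-1|\le\omega,\qquad|\lambda(u')|\le\omega. \tag{12}$$

Thus $|u_j-u_j'|\ge1-2\omega>\omega$, and (11) forces $c_\ell=1$ for every $\ell$.

So $S$ and $S'$ encode two different full assignments, and at least one of them violates a clause. By symmetry, suppose that $S$ violates clause $t$.

Sensor $a'$ falsifies $\lambda$. Its third field therefore shows $z'_{\lambda,t,\nu}$ under $(S',x')$ and zero under $(S,x)$. It follows that $\sum_{\nu\in t}|z'_{\lambda,t,\nu}|\le\omega$.

Each $\nu\in t$ is falsified by some option in $S$. That sensor shows $z_{\lambda,t,\nu}$ under $(S,x)$, and either $z'_{\lambda,t,\nu}$ or zero under $(S',x')$. These coordinates are distinct for distinct $\nu$, so $\sum_{\nu\in t}|z_{\lambda,t,\nu}|\le2\omega$.

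By (12) and these two bounds, the checker's coordinate $(\lambda,t)$ differs between the two configurations by at least $1-5\omega>\omega$. This contradiction proves (10).

**Step 3: the Bayes error.** By (10), the affine spaces $\{n\,y_S(x):x\in\mathbb R^p\}$ are at pairwise Euclidean distance at least $\sqrt{n/d}/6$. For a pair of these spaces, project the sample means on a shortest segment joining them, and threshold at its midpoint. The segment is orthogonal to both spaces, so this test errs with probability at most $e^{-kn/(288d)}$, whatever the value of $X$.

Choose the set of at most $r$ options that wins all its pairwise tests. This fails with probability at most $(n+1)^re^{-kn/(288d)}$, which is at most $e^{-kE}$ for large $v$ and every $k\ge1$.

The checker's tags determine its state with error at most $e^{-kE}$. Hence $\mathsf P^*\le2e^{-kE}$. The hypotheses $\{a\}$ and $\{a,\text{checker}\}$ differ only in those tags, so Chernoff's theorem gives $E^*=E$. The network thus has all the properties in the theorem.

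**Step 4: simulated data.** Define a law $Q$ for $\boldsymbol Y$ as follows. Draw independent vectors $x_a\sim\mathcal N(0,I)$. Give option $a$ the mean $n(x_a,0,0)$, give the checker the mean $n\big((\sum_{a\in A_\ell}x_a)_\ell,0\big)$, and set all tag means to zero. Add standard Gaussian noise to every measurement. Sampling from $Q$ does not require a satisfying assignment.

Suppose that the formula has a satisfying assignment $u^*$, and let $S^*$ be its set of $r$ options. We claim that

$$\mathrm{KL}(Q\|f_{S^*})\le krD+O\big(d^2+d\log(nk)\big). \tag{13}$$

Set $z^*_{\lambda,t,\nu}=1$ if $\lambda$ is true under $u^*$ and $\nu$ is the first true literal of $t$. Set it to zero otherwise. Let $x_a^*=x_a+\bar u^*\mathbf 1\{a\in S^*\}$. Substitution shows that $n\,y_{S^*}((x^*_a)_a,u^*,z^*)$ is exactly the mean used by $Q$.

Now form $\tilde X$ from $((x_a^*)_a,u^*,z^*)$ by adding independent $\mathcal N(0,\sigma^2)$ noise to each coordinate of $(u^*,z^*)$, where $\sigma=1/(n\sqrt k)$. By data processing, the left side of (13) is at most the divergence from the law of $(\tilde X,\boldsymbol Y)$ to the model law of $(X,\boldsymbol Y)$ under $S^*$. The chain rule splits this divergence into three terms.

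- The divergence from the law of $\tilde X$ to $\mathcal N(0,I_p)$ is at most $r(v+1)/2+d\big(\frac12+\log\frac1\sigma\big)$.
- The tags of the $r$ sensors in $S^*$ contribute exactly $krD$.
- The perturbation of the means contributes $\frac k2n^2\sigma^2\|\Psi\|_F^2$, where $\Psi$ is the coefficient matrix of $(u,z)$ in $y_{S^*}$. This matrix has entries in $\{0,\pm1\}$, at most $(r+1)d$ nonzero rows, and at most $d$ columns. The term is thus at most $(r+1)d^2/2$.

This proves (13).

**Step 5: solving the formula.** Suppose that the algorithm in the theorem exists. Run it on a sample from $Q$ with $k=\lceil b(d\log m)^b\rceil$, and test whether its output encodes a satisfying assignment.

If the formula is satisfiable, let $\mathcal E$ be the event that the output differs from $S^*$. Under $f_{S^*}$, this event has probability at most $(n+1)^re^{-kE_0}$, since the prior is uniform. For any law $P$, data processing gives $Q(\mathcal E)\log(1/P(\mathcal E))\le\mathrm{KL}(Q\|P)+\log2$. With (13), this yields

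$$Q(\mathcal E)\le\frac{krD+O(d^2+d\log(nk))}{kE_0-r\log(n+1)}=\frac{rD}{E_0}+o(1).$$

Since $rD<E_0$, a constant number of repetitions finds $u^*$ with probability at least $2/3$. An unsatisfiable formula is never accepted.

Constructing the network and sampling take time $2^{v/r}v^{O(1)}$. The total time is therefore $2^{(1-\eta/r)v}v^{O(1)}$. The saving $\eta/r$ does not depend on $w$, which contradicts SETH. ∎

**Corollary 3.** *Assume randomized SETH. Let $\kappa>1$, $D>0$ and $E>3D$, with $E/D$ not an integer. Consider the networks in $\mathrm{LG}(\kappa,D)$ with a uniform prior and $\|H_i^s\|\le m^2$. Call $\alpha$ feasible if, for some $b$, an algorithm achieves $\mathsf P_{\rm is}\le\mathsf P^*+e^{-kE}$ on these networks in time $O(m^\alpha(kd)^b)$ whenever $k\ge b(d\log m)^b$. Then the least feasible $\alpha$ is*

$$\alpha=\lfloor E/D\rfloor.$$

*The same holds for the subclass of networks whose optimal exponent is $E$.*

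*Proof.* Let $r=\lfloor E/D\rfloor\ge3$, so that $rD<E<(r+1)D$. Theorem 2 shows that $r$ is feasible, since $q=O(mk)$ in this range of $k$.

Conversely, fix $E_0\in(rD,E)$. On the networks of Theorem 3, a feasible algorithm has error at most $3e^{-kE}$. After enlarging $b$, this is at most $e^{-kE_0}$. Theorem 3 then excludes every $\alpha<r$. ∎

**Remark 1** (Role of the assumptions)**.** For $D=0$, Theorem 3 applies to every $r$ and every $E_0>0$. Hence, under SETH, a polynomial-time guarantee of this form on the whole Gaussian class requires $D>0$. Some limit on the required $k$ is also essential to a lower bound, because for $k\ge n^K$ exhaustive search takes time polynomial in the length of the input.

## 5. CASE STUDY

We revisit the first example of [1] and allow a bias $\mu$ in the anomalous noise. Let $n=2$ and $K=1$, with equal priors. Let $X\sim\mathcal N(0,4)$, and let the channels be $h_1(X)=X$ and $h_2(X)=4X$ in both states. The noise laws are $g^0=\mathcal N(0,2)$ and $g^1=\mathcal N(\mu,4)$. The assumptions of [1, Theorems 3 and 4] hold for every $\mu$.

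**The stated exponent.** A difference in means can only increase the Chernoff information between two Gaussian laws. So (2) gives

$$\Gamma\ge\max_t\,[\log(1+t)-t\log2]=0.0596\ldots,$$

with equality at $\mu=0$.

**The rule of [1].** This rule selects the sensor with the larger marginal likelihood ratio $\mathsf{LR}_i$. With $v_i=\sum_j(Y_i^j-\bar Y_i)^2$,

$$\log\mathsf{LR}_2-\log\mathsf{LR}_1=(v_2-v_1)/8+\Delta.$$

Here $\Delta$ depends only on the sample means and is bounded in probability, uniformly in $k$.

Under $S=\{1\}$, the variables $v_1\sim4\chi^2_{k-1}$, $v_2\sim2\chi^2_{k-1}$ and $\Delta$ are independent. Choose $c_0$ with $\mathbb P(\Delta\ge-c_0)\ge\frac12$ for all $k$. The error is then at least $\frac14\mathbb P(v_2-v_1>8c_0)$. By Cramér's theorem [18], its exponent is at most

$$\max_t\tfrac12\log[(1-4t)(1+8t)]=\tfrac12\log\tfrac98=0.0588\ldots<\Gamma$$

for every $\mu$.

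**The Bayes rule.** At $\mu=0$, revealing $X$ gives

$$E^*\le\max_t\tfrac12\log\tfrac{(1+t)(2-t)}2=\tfrac12\log\tfrac98<\Gamma.$$

So (2) is not the optimal exponent either.

For general $\mu$, the statistic $4\bar Y_1-\bar Y_2$ does not depend on $X$. Its law is $\mathcal N(4\mu,66/k)$ under $S=\{1\}$ and $\mathcal N(-\mu,36/k)$ under $S=\{2\}$. Thresholding at the midpoint gives $E^*\ge25\mu^2/528$. The fraction of the optimal exponent attained by the rule of [1] therefore tends to zero as $\mu$ grows.

**The rule of Theorem 1.** For these noise laws, $D=\frac12(\log2-\frac12)=0.0965\ldots$ for every $\mu$. Corollary 1 thus gives $\mathsf P_{\rm is}/\mathsf P^*\to1$ in every network with this noise and unchanged channels. At $\mu=0$ we have $\Gamma<D$, so $r=0$ suffices. A constant number of likelihood evaluations then matches the Bayes error asymptotically, for any $n$, $K$ and $p$.

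## 6. CONCLUSION

When anomalies change the shape of the noise, sensor-level tests with erasures produce a short list on which isolation and estimation are almost Bayes optimal. For linear Gaussian networks with bounded covariance ratios, isolation takes time linear in the number of sensors. Under SETH, the degree $\lfloor E/D\rfloor$ of its running time in $n+p$ is optimal for non-integer $E/D>3$, in the sense of Corollary 3.

The lower bound uses vector measurements and anomalies that also change the channels. Whether it holds for scalar measurements, or for unchanged channels, remains open.

## 7. REFERENCES

[1] S. Sihag and A. Tajer, "Scalable network parameter estimation in the presence of anomalies," in *Proc. IEEE ICASSP*, 2018.

[2] S. Sihag and A. Tajer, "Secure estimation under causative attacks," arXiv:1812.10569, 2018.

[3] X. Li, J. Liu, and Z. Ying, "Chernoff index for Cox test of separate parametric families," arXiv:1606.08248, 2016.

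[4] Y. Bu, S. Zou, and V. V. Veeravalli, "Linear-complexity exponentially-consistent tests for universal outlying sequence detection," arXiv:1701.06084, 2017.

[5] J. Diao, J. Wang, and L. Zhou, "Exponentially consistent low complexity tests for outlier hypothesis testing," arXiv:2505.00558, 2025.

[6] G. D. Forney, "Generalized minimum distance decoding," *IEEE Trans. Inf. Theory*, vol. 12, no. 2, pp. 125–131, 1966.

[7] D. Chase, "A class of algorithms for decoding block codes with channel measurement information," *IEEE Trans. Inf. Theory*, vol. 18, no. 1, pp. 170–182, 1972.

[8] M. P. C. Fossorier and S. Lin, "Soft-decision decoding of linear block codes based on ordered statistics," *IEEE Trans. Inf. Theory*, vol. 41, no. 5, pp. 1379–1396, 1995.

[9] M. B. Cohen, C. Musco, and J. Pachocki, "Online row sampling," in *Proc. APPROX/RANDOM*, 2016.

[10] Y. Mao, A. Mitra, S. Sundaram, and P. Tabuada, "On the computational complexity of the secure state-reconstruction problem," arXiv:2101.01827, 2021.

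[11] A. Gupte and V. Vaikuntanathan, "The fine-grained hardness of sparse linear regression," arXiv:2106.03131, 2021.

[12] E. Price, S. Silwal, and S. Zhou, "Hardness and algorithms for robust and sparse optimization," arXiv:2206.14354, 2022.

[13] S. Kudria and J. Luo, "Hardness of unique shortest vectors and bounded distance decoding," arXiv:2611.09497, 2026.

[14] M. Pătraşcu and R. Williams, "On the possibility of faster SAT algorithms," in *Proc. ACM-SIAM SODA*, 2010.

[15] M. Karchmer and A. Wigderson, "On span programs," in *Proc. Structure in Complexity Theory Conference*, 1993.

[16] C. Calabro, R. Impagliazzo, V. Kabanets, and R. Paturi, "The complexity of Unique $k$-SAT: An isolation lemma for $k$-CNFs," *J. Comput. Syst. Sci.*, vol. 74, no. 3, pp. 386–393, 2008.

[17] H. Chernoff, "A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations," *Ann. Math. Statist.*, vol. 23, no. 4, pp. 493–507, 1952.

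[18] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

[19] R. Impagliazzo and R. Paturi, "On the complexity of $k$-SAT," *J. Comput. Syst. Sci.*, vol. 62, no. 2, pp. 367–375, 2001.
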